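# Symmetric Nonnegative Matrix Factorization of Sparse Overlapping Clusters Has No Deep Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** Symmetric nonnegative matrix factorization (SymNMF) is a standard clustering model, but the usual guarantees for its solvers stop at stationarity. In this paper, we study its global landscape when $A=ZZ^\top$ is factorized at the planted rank. The columns of $Z$ are overlapping clusters with comparable sizes, sufficiently small pairwise overlaps, few memberships per point and a fixed share of pure points. We show that every feasible point is joined to $Z$, up to a column permutation, by a path on which the objective rises by at most $\varepsilon$. If the sizes are nearly equal, every nonoptimal point can be improved by a step of length at most $\varepsilon$. Here a largest cluster has norm one, and the overlap permitted for a given $\varepsilon$ does not depend on the dimensions. For $n\times r$ Bernoulli$(2/r)$ factors, both statements hold with high probability with $\varepsilon\to0$, provided that $r\to\infty$ and $n/(r\log r)\to\infty$.

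**Keywords:** Symmetric nonnegative matrix factorization; Optimization landscape; Augmented Lagrangian method; Overlapping clustering

## 1 Introduction

Clustering from pairwise similarities is a basic task in data analysis. Given a similarity matrix $A\in\mathbb R^{n\times n}$, symmetric nonnegative matrix factorization (SymNMF) [7] reads the memberships of $n$ points in $r$ clusters from a solution of

$$\text{(SymNMF)}\qquad \min_{X\in\mathbb R^{n\times r},\,X\ge0} f(X)\triangleq\tfrac12\|A-XX^\top\|_F^2. \tag{1}$$

Problem (1) is strongly NP-hard already for $r=2$ [13]. Accordingly, the convergence theorems for splitting methods [10, 15, 17] and for Liang's approximate augmented Lagrangian method (AALM) [9] assert stationarity, a property that $X=0$ also has. The experiments in [9] show much more. There $A=ZZ^\top$, where $Z$ has independent Bernoulli$(2/r)$ entries, and randomly started methods usually drive $f$ to zero. This model is far from block diagonal: for large $r$, about $1-e^{-2}\approx86\%$ of the points of each cluster also lie in another cluster.

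Earlier results that go beyond stationarity are of three kinds. The first kind recovers planted factors by geometric or tensor algorithms that do not minimize $f$ [1, 3, 11]. The second kind proves convergence for related nonnegative models from a good initial point [8, 18]. The third kind studies the landscape. Without sign constraints, $f$ has no spurious local minima [6]. With them, this is known for rank-one ground truths [16]; see [4] for an $\ell_1$ analogue. Bjorck et al. [2] proved a star-convexity property along random segments in a planted nonsymmetric model. On the other hand, Zhang [16] showed that spurious local minima occur at every higher rank, even for disjoint clusters of unequal sizes, and concluded that different tools are needed.

In this paper, we bound the depth and the width of all spurious local minima. For sparse overlapping clusters satisfying Assumption 1, we prove that they are shallow. If the clusters have nearly equal sizes, they are also narrow (Theorem 5). In that case, a descent solver that returns stationary points, combined with short explicit steps, recovers $Z$ exactly from every initial point. The number of rounds is linear in $r$ when the parameters of the assumption are fixed (Corollary 6). For large $r$, the Bernoulli model of [9] is covered at sample sizes of the optimal order $r\log r$ (Theorem 15). We know of no earlier landscape guarantee for (1) that covers overlapping clusters and every feasible point.

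We use the following notations: 1) $F=2f$, and $x_j$ is the $j$-th column of $X$; 2) inequalities, minima, absolute values and positive parts of vectors and matrices are entrywise; 3) $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms, and lengths of steps are measured by $\|\cdot\|_F$; 4) $\Pi$ denotes a permutation matrix; 5) in Sections 2 and 3,

$$K\ge2,\qquad 0<\varepsilon\le1,\qquad \varepsilon_1=\varepsilon/(2K),\qquad \delta=(\varepsilon/K)^q,$$

where $q$ is a sufficiently large absolute constant; 6) $\kappa,\kappa_0,\kappa_1$ denote positive absolute constants that do not depend on $q$, and $\kappa$ may change from line to line; 7) $O^*(x)$ is a quantity of size at most $(K/\varepsilon)^{\kappa}x$, and $o(1)$ means $O^*(\delta^{\kappa})$. These bounds are uniform in $n$, $r$ and all indices. By enlarging $q$, an $o(1)$ term can be made smaller than any given absolute power of $\varepsilon/K$. We do this finitely many times.

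The paper is organized as follows. Section 2 presents the model, the algorithm and the main results, and reduces them to a proposition on approximate stationary points. Section 3 proves that proposition. Section 4 treats Bernoulli data, and Section 5 concludes.

## 2 The Exchange Method

In this section, we introduce the steps that leave a spurious stationary point and state what they achieve.

### 2.1 Model and Algorithm

Let $A=ZZ^\top$, where $Z\ge0$ has columns $z_a=\sqrt{\lambda_a}\,u_a$ with $\|u_a\|=1$. Put $U=[u_1,\dots,u_r]$. Let $G_a$ be the diagonal $0/1$ matrix that marks the support of $u_a$, and let $k_i$ be the number of nonzero entries in row $i$ of $Z$. We scale $A$ so that $\max_a\lambda_a=1$.

**Assumption 1** *For every cluster $a$:*

*(A1) $\lambda_a\ge1/K$;*

*(A2) $\|G_au_b\|^2\le\delta$ for $b\ne a$, and $\sum_b\|G_au_b\|^2\le K$;*

*(A3) $\sum_i(k_i-K)_+U_{ia}^2\le\delta$;*

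*(A4) $\sum_{i:\,k_i=1}U_{ia}^2\ge1/K$.*

*We call $Z$ balanced if, in addition, $\lambda_a\ge1-\delta$ for all $a$.*

Thus two clusters overlap little, few points have more than $K$ memberships, and each cluster has a share of pure points. The total overlap of a cluster with the others need not be small. Assumption 1 is in force throughout Sections 2 and 3.

**Lemma 2** *If $0\le V\le U$ and every column of $V$ has norm at most $\eta$, then $\|V\|_2^2\le K\eta^2+\delta$. Moreover, with $A_a=A-z_az_a^\top$,*

$$\|A\|_2\le\|U\|_2^2\le2K,\quad \|G_aA\|_F\le2K,\quad \|G_aA_a\|_2\le2K\sqrt\delta,\quad \sum_b\langle u_a,u_b\rangle\le2K. \tag{2}$$

**Proof.** By the Cauchy–Schwarz inequality and (A3),

$$\|V\xi\|^2\le\sum_a\xi_a^2\sum_ik_iV_{ia}^2\le(K\eta^2+\delta)\|\xi\|^2.$$

Applying this to $U$, and to $G_aU$ with column $a$ set to zero, gives the first and third bounds in (2). The second follows from $\|G_aA\|_F\le\|G_aU\|_F\|U\|_2$. Finally, $\sum_b\langle u_a,u_b\rangle\le\sum_b\|G_au_b\|\|G_bu_a\|\le\sqrt{K(K+\delta)}$. ■

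Let $u\ge0$ be a unit vector, and let $G$ mark its support. The *piece* of $x_j$ on $u$ is

$$y(u,j)=\min\Big\{x_j,\ \frac{\langle u,x_j\rangle}{\|x_j\|^2}\,u\Big\},$$

with $y(u,j)=0$ if $x_j=0$. An *exchange step along $u$* chooses $j$, $y\in\{u,y(u,j)\}$, $\beta,s\in[0,1]$ and $t\ge0$, and sets

$$x_j\leftarrow\beta x_j+ty,\qquad x_l\leftarrow x_l-sGx_l\quad(l\ne j). \tag{3}$$

It preserves nonnegativity.

**Algorithm 1** (SymNMF with exchange steps)

**Require:** $A$, $\varepsilon_1$, $\delta$ and any $X\ge0$.

**Step 1.** Replace $X$ by a stationary point of (1) whose objective value is no larger.

**Step 2.** Consider the exchange steps of length at most $\varepsilon_1$ along the normalized nonzero columns of $A$. If one of them lowers $F$ by more than $\delta$, take it and go to Step 1. Otherwise **return** $X$.

**Remark 3** *(i) By (A4), each $u_a$ is a normalized column of $A$. Step 2 consists of at most $2nr$ problems in three scalar variables.*

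*(ii) AALM performs Step 1 whenever its iterates are bounded, since its limit points are then stationary [9, Theorem 2]. In the notation of [9], start it at the feasible pair $(X,X)$ with safeguard $\Upsilon=f(X)$. The multipliers are bounded by [9, (8)], so the safeguard inequality [9, (5)] gives $f(X^*)\le f(X)$ at each limit point.*

*(iii) Step (3) is modeled on the mass-shifting argument of Motzkin and Straus [12]. For $A=I_r$ and $w_{aj}=X_{aj}^2$,*

$$F=\sum_a\Big(\sum_jw_{aj}-1\Big)^2+\sum_j\Big(\sum_aw_{aj}\Big)^2-\sum_{a,j}w_{aj}^2+\sum_{a\ne b,\ j\ne l}X_{aj}X_{al}X_{bj}X_{bl}.$$

*The third term rewards moving mass into one entry from the rest of its row and column.*

### 2.2 Convergence

All our guarantees follow from the next proposition, which is proved in Section 3.

**Proposition 4** *Suppose that $X\ge0$ satisfies*

*(S1) $(XX^\top-A)X=N+\Xi$, where $N\ge0$, $\langle N,X\rangle=0$ and $\|\Xi\|_F\le\delta$;*

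*(S2) no exchange step of length at most $\varepsilon_1$ along one of $u_1,\dots,u_r$ lowers $F$ by more than $\delta$.*

*Then one of the following holds.*

*(a) $\|X-Z\Pi\|_F+\|XX^\top-A\|_F\le K^{\kappa}\|\Xi\|_F$ for some $\Pi$.*

*(b) $Z$ is not balanced, and a continuous path of nonnegative matrices on which $F\le F(X)+\varepsilon$ leads from $X$ to a point where $F\le F(X)-\delta$.*

**Theorem 5** *There is an absolute constant $q$ such that the following holds for all $n,r$, $K\ge2$ and $\varepsilon\in(0,1]$. Let $A=ZZ^\top$, where $Z$ satisfies Assumption 1 with $\delta=(\varepsilon/K)^q$, and let $X\in\mathbb R_+^{n\times r}$ be arbitrary.*

*i) A continuous path in $\mathbb R_+^{n\times r}$ on which $f\le f(X)+\varepsilon$ joins $X$ to some $Z\Pi$. The matrices $Z\Pi$ are the only global minimizers.*

*ii) If $Z$ is balanced, there is $X'\ge0$ such that*

$$\|X'-X\|_F\le\varepsilon,\qquad f(X')\le f(X)-\delta^2\min\{\tfrac12,f(X)\}. \tag{4}$$

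*In particular, a point that minimizes $f$ among the feasible points within distance $\varepsilon$ of itself equals some $Z\Pi$.*

**Proof.** Let $\bar X$ minimize $F(Y)+\|Y-X\|_F^2$ over $Y\ge0$ with $\|Y-X\|_F\le\delta$. Put $d=\|\bar X-X\|_F$, so that $F(\bar X)\le F(X)-d^2$. If $d<\delta$, then $\bar X$ satisfies (S1) with $\Xi=(X-\bar X)/2$. Hence one of four cases occurs:

1. $d=\delta$, and $F(\bar X)\le F(X)-\delta^2$;
2. a step of length at most $\varepsilon_1$ from $\bar X$ lowers $F$ by more than $\delta$;
3. alternative (b) holds at $\bar X$;
4. alternative (a) holds at $\bar X$.

In case 4 we have $F(\bar X)\le K^{2\kappa}d^2\le K^{2\kappa}(F(X)-F(\bar X))$, which gives $F(\bar X)\le(1-\delta^2)F(X)$. For balanced $Z$, case 3 does not occur. Since $\delta+\varepsilon_1\le\varepsilon$, this proves (4).

For i), we first bound $F$ on a segment $X_t=(1-t)X_0+tX_1$. With $\Delta=X_1-X_0$,

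$$X_tX_t^\top=(1-t)X_0X_0^\top+tX_1X_1^\top-t(1-t)\Delta\Delta^\top.$$

Expand $F(X_t)$, and use the convexity of $\|\cdot\|_F^2$, the inequalities $\langle X_iX_i^\top,\Delta\Delta^\top\rangle\ge0$ and $\|A\|_2\le2K$. For $\|\Delta\|_F\le\varepsilon_1$ this gives

$$F(X_t)\le\max_{i=0,1}F(X_i)+K\|\Delta\|_F^2+\tfrac1{16}\|\Delta\|_F^4\le\max_{i=0,1}F(X_i)+\varepsilon. \tag{5}$$

Now follow the segment from $X$ to $\bar X$. In case 2 continue along the segment of the step, and in case 3 along the path in (b). In case 4 continue along the segment to $Z\Pi$, whose length is at most $K^\kappa\delta\le\varepsilon_1$. Throughout, $F\le F(X)+\varepsilon$. In cases 1–3 the value of $F$ has dropped by at least $\delta^2$, so repeating the construction reaches case 4 after finitely many stages.

Finally, a zero of $f$ satisfies (S1) with $\Xi=0$ and (S2), and it cannot satisfy (b). Hence it equals some $Z\Pi$. ■

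**Corollary 6** *If $Z$ satisfies Assumption 1 and is balanced, Algorithm 1 returns some $Z\Pi$ after at most $1+2Kr/\delta$ rounds, from every initial point.*

**Proof.** At a stationary point, $F=\|A\|_F^2-\|XX^\top\|_F^2\le\|A\|_2\operatorname{tr}A\le2Kr$. Every further round lowers $F$ by more than $\delta$. The returned point satisfies (S1) with $\Xi=0$, and (S2) by Remark 3(i). Apply Proposition 4. ■

**Corollary 7** *Let $Z$ satisfy Assumption 1 and be balanced, and let $Q$ be symmetric with $\|Q\|_2\le\delta/(12\sqrt{Kr})$. Suppose that $X\ge0$ minimizes $\|A+Q-XX^\top\|_F$ among the feasible points within distance $\varepsilon$ of itself. Then $\|X-Z\Pi\|_F\le K^\kappa\sqrt r\,\|Q\|_2$ for some $\Pi$.*

**Proof.** Stationarity gives $\|x_j\|^4\le x_j^\top(A+Q)x_j$, so $\|x_j\|^2\le3K$. Thus (S1) holds with $\Xi=QX$ and $\|\Xi\|_F\le\sqrt{3Kr}\,\|Q\|_2\le\delta/6$. For feasible $X'$ within distance $\varepsilon$,

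$$F(X')-F(X)\ge2\langle Q,X'X'^\top-XX^\top\rangle\ge-4\|\Xi\|_F-2\|Q\|_2\ge-\delta.$$

Hence (S2) holds, and Proposition 4 gives (a). ■

**Remark 8** *The radius in Theorem 5 ii) cannot be replaced by $\delta/8$, so a power-law relation between $\varepsilon$ and $\delta$ is necessary. To see this, we use duplicated columns as in [16]. Put $\lambda=1-\delta$ and*

$$Z=\operatorname{diag}(\sqrt\lambda,\sqrt\lambda,1),\qquad \hat X=\frac1{\sqrt2}\begin{pmatrix}\sqrt\lambda&0&0\\ \sqrt\lambda&0&0\\0&1&1\end{pmatrix}.$$

*For $X\ge0$ within distance $\delta/8$ of $\hat X$ and $a=1,2$, let $p_a=X_{a1}^2$ and $s_a=X_{a2}^2+X_{a3}^2$. Then $p_a\ge\lambda/2-\delta/4$ and $X_{32}^2,X_{33}^2\ge1/2-\delta/4$. Hence*

$$F(X)\ge\sum_{a=1}^2\big[(\lambda-p_a-s_a)^2+(1-\tfrac\delta2)s_a\big]+2p_1p_2\ge\lambda^2+(\lambda-p_1-p_2)^2\ge F(\hat X)>0.$$

## 3 Analysis of Approximate Stationary Points

In this section, we prove Proposition 4. Fix $X$ satisfying (S1) and (S2), and write

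$$M=XX^\top,\quad M_j=M-x_jx_j^\top,\quad c_j=\|x_j\|^2,\quad C_{aj}=\langle u_a,x_j\rangle,\quad w_{aj}=C_{aj}^2,\quad m_a=\sum_jw_{aj}.$$

We call $w_{aj}$ the mass of cluster $a$ on column $j$. At $X=Z$, the total mass $m_a$ is close to $\lambda_a$. We first show that (a) holds if no cluster lacks mass. If some cluster does lack mass, exchange steps force a simple structure around every cluster. Counting columns then produces two that are nearly parallel.

The columns of $N$ and $\Xi$ are denoted by $N_j$ and $\Xi_j$. Note that $N$ vanishes on the support of $X$. By (S1), $c_j^2\le x_j^\top Mx_j\le2Kc_j+\delta\sqrt{c_j}$. Together with (2), this gives

$$c_j\le3K,\qquad x_j^\top Mx_j=O^*(1),\qquad \sum_aw_{aj}\le2Kc_j. \tag{6}$$

### 3.1 Pieces of the Columns

Put $y_{aj}=y(u_a,j)$, $D_{aj}=\langle u_a,y_{aj}\rangle$ and $\omega_{aj}=\|y_{aj}\|^2$. Then $0\le D_{aj}\le C_{aj}$ and $D_{aj}^2\le\omega_{aj}\le c_j$. When $a$ is fixed, we omit it from $u_a,G_a,\lambda_a,m_a$ and from double subscripts.

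**Lemma 9** *Let $\alpha\in(0,1]$ with $1/\alpha=O^*(1)$. Put $J=\{j:c_j\ge\alpha\}$ and $M_J=\sum_{j\in J}x_jx_j^\top$. For every cluster $a$, the following statements hold.*

*i) $\|GM_J\|_F\le3K$ and $\sum_{j\in J}\|Gx_j\|^2\le9K^2/\alpha$.*

*ii) $\sum_{j\in J}(C_j-D_j)^2=O^*(\sqrt\delta)$, and $\|Gx_j-y_j\|=O^*(\sqrt\delta)$ for $j\in J$.*

*iii) $c_j\omega_j\le y_j^\top Mx_j\le\lambda D_j^2+\ell_j$ for $j\in J$, where $\ell_j\ge0$ and $\sum_{j\in J}\ell_j=O^*(\delta^{1/4})$.*

*iv) With $d=\sum_{j\in J}D_j^2$, we have $\sum_{j\in J}\omega_j(c_j-\omega_j)\le d(\lambda-d)+o(1)$.*

**Proof.** Let $v$ be row $i$ of $M_J$. Nonnegativity gives $\|v\|^2\ge\alpha\sum_{j\in J}X_{ij}^2$. By (S1),

$$\|v\|^2\le\langle v,M_{i,:}\rangle=\langle v,A_{i,:}\rangle+\sum_{j\in J}X_{ij}\Xi_{ij}.$$

Hence $\|v\|\le\|A_{i,:}\|+\|\Xi_{i,:}\|/\sqrt\alpha$. Now i) follows from (2). In particular, $\sum_{j\in J}C_j^2\le3K$.

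Let $h_j=A_ax_j+|\Xi_j|$ and $e_j=\langle u,h_j\rangle$. On the support of $x_j$ we have $c_jx_j\le Mx_j\le C_ju+h_j$. Therefore

$$0\le x_j-y_j\le h_j/\alpha,\qquad C_j-D_j\le e_j/\alpha\qquad(j\in J).$$

By (2), $\|Gh_j\|=O^*(\sqrt\delta)$ and $\|A_au\|\le2K\sqrt\delta$. Applying i) to every cluster $b$, we get

$$\sum_{j\in J}\langle A_au,x_j\rangle^2=\sum_{b\ne a}\lambda_b\langle u,u_b\rangle\,\langle A_au,M_Ju_b\rangle\le2K\cdot2K\sqrt\delta\cdot3K.$$

Thus $\sum_{j\in J}e_j^2=O^*(\sqrt\delta)$, which proves ii).

The lower bound in iii) follows from nonnegativity. Since $\langle y_j,N_j\rangle=0$ and $y_j\le C_ju/\alpha$,

$$y_j^\top Mx_j\le\lambda D_jC_j+\langle y_j,h_j\rangle\le\lambda D_j^2+2C_je_j/\alpha.$$

This proves iii) with $\ell_j=2C_je_j/\alpha$.

Finally, let $Y$ have the columns $y_j$, $j\in J$. By nonnegativity,

$$\sum_{j\in J}y_j^\top Mx_j\ge\sum_{j\in J}\omega_j(c_j-\omega_j)+\|Y^\top Y\|_F^2.$$

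Since $\|Y^\top Y\|_F\ge u^\top YY^\top u=d$, iv) follows from iii). ■

### 3.2 Points That Cover Every Cluster

Put $\theta=K^{-\kappa_0}$, where the large absolute constant $\kappa_0$ is fixed in the next proof.

**Lemma 10** *If $m_a\ge\lambda_a-\theta$ for all $a$, then alternative (a) holds.*

**Proof.** *Step 1: matching columns with clusters.* Set $\alpha_2=1/(32K^2)$, $\zeta=\alpha_2/(20K)$ and $\alpha_1=\zeta/(8K)$, and require $\theta\le\zeta$. We use Lemma 9 with $\alpha=\alpha_1$.

Say that $a$ *owns* column $j$ if $c_j\ge\alpha_2$ and $\omega_{aj}>2c_j/3$. Since $0\le y_{aj},y_{bj}\le x_j$, for $a\ne b$ we have

$$\omega_{aj}+\omega_{bj}\le c_j+\langle y_{aj},y_{bj}\rangle\le c_j+\sqrt\delta/c_j.$$

So a column has at most one owner.

Let $r_0$ be the number of columns with $c_j<\alpha_2$. Call a cluster *exceptional* if it has mass at least $1/(4K)$ on these columns, or mass at least $\zeta$ on the columns with $c_j<\alpha_1$. By (6), at most $r_0/4+r_0/4$ clusters are exceptional. For any other cluster, Lemma 9 ii) and iv) give

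$$\sum_{j:\,c_j\ge\alpha_2}\omega_j\ge\frac1{2K},\qquad \sum_{j\in J}\omega_j(c_j-\omega_j)\le\theta+\zeta+o(1)<\frac{\alpha_2}{6K}.$$

Such a cluster must own a column. Hence $r-r_0/2\le r-r_0$, so $r_0=0$ and no cluster is exceptional.

Relabel the columns so that $a$ owns column $a$. Lemma 9 iv) now gives $\sum_{j\ne a}\omega_{aj}\le3\theta/\alpha_2+o(1)$, and so $D_{aa}^2\ge\lambda_a-98K^2\theta\ge1/(2K)$. By Lemma 9 iii), $c_a\le\lambda_a+o(1)$. Consequently,

$$\|x_a-z_a\|^2\le2\sqrt{\lambda_a}\big(\sqrt{\lambda_a}-D_{aa}\big)+o(1)\le200K^2\theta. \tag{7}$$

*Step 2: an error bound.* Put $E=X-Z$ and $R=M-A$. Let $p_a$ be the normalized restriction of $u_a$ to the rows with $k_i=1$. The matrix $P=[p_1,\dots,p_r]$ has orthonormal columns, and $P^\top Z=\operatorname{diag}(\pi)$ with $1/K\le\pi_a\le1$. Let

$$W=P^\top X\ge0,\qquad T=P^\top RP=WW^\top-\operatorname{diag}(\pi)^2.$$

For large $\kappa_0$, (7) gives $W_{aa}\ge1/(2K)$. Lemma 9 i) gives $\|W_{a,:}\|^2\le\|G_aX\|_2^2\le3K$. For $a\ne b$ we have $T_{ab}\ge W_{ab}W_{bb}$. It follows that

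$$W_{ab}\le2KT_{ab},\qquad |W_{aa}-\pi_a|\le K|T_{aa}|+K\Big(3K\sum_{b\ne a}W_{ab}^2\Big)^{1/2}.$$

Thus $W'=W-\operatorname{diag}(\pi)$ satisfies $\|W'\|_F\le K^\kappa\|R\|_F$. Next,

$$Rp_a=XW_{a,:}^\top-\pi_az_a=\pi_a(x_a-z_a)+X(W'_{a,:})^\top.$$

Off the support of $z_a$, the first expression gives $0\le x_a\le2KRp_a$. On the support, the second gives

$$\|G_a(x_a-z_a)\|\le K\big(\|Rp_a\|+\sqrt{3K}\,\|W'_{a,:}\|\big).$$

Summing the squares over $a$, we obtain

$$\|E\|_F\le K^{\kappa_1}\|R\|_F, \tag{8}$$

where $\kappa_1$ does not depend on $\kappa_0$.

*Step 3: stationarity.* We use the identity $XE^\top+EX^\top=R+EE^\top$, familiar from the unconstrained theory [6]. Since $\langle N,E\rangle\le0$,

$$\|R\|_F^2+\langle R,EE^\top\rangle=2\langle RX,E\rangle\le2\|\Xi\|_F\|E\|_F. \tag{9}$$

Also, $\langle R,EE^\top\rangle=\|X^\top E\|_F^2-\|Z^\top E\|_F^2\ge2\langle Z^\top E,E^\top E\rangle$.

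Write $E=E_+-E_-$ and expand the last inner product into eight terms. The term without $E_-$ is nonnegative. Each of the other seven has size at most $\|Z\|_2\|E_-\|_2\|E\|_F^2$. Since $0\le E_-\le U$, Lemma 2 and (7) give $\|E_-\|_2^2\le200K^3\theta+\delta$. By (8), we can therefore fix $\kappa_0$ so that $\langle R,EE^\top\rangle\ge-\frac12\|R\|_F^2$. Then (8) and (9) give $\|R\|_F\le4K^{\kappa_1}\|\Xi\|_F$, and (a) follows. ■

### 3.3 Structure Around One Cluster

In the rest of Section 3, we assume that

$$m_{a_0}<\lambda_{a_0}-\theta\quad\text{for some }a_0. \tag{10}$$

**Lemma 11** *Every column satisfies $c_j\ge\alpha$, where $\alpha=\theta^4\varepsilon_1^2/(1000K)$.*

**Proof.** We may assume that $c_j\le1$. Take $a=a_0$ and add $tu$ to $x_j$, where $t=\theta\varepsilon_1$. This changes $F$ by

$$4t\,u^\top(M-A)x_j+2t^2(m-u^\top Au+c_j+w_j)+4t^3C_j+t^4.$$

We have $u^\top Au\ge\lambda$ and $u^\top Mx_j\le(m\,x_j^\top Mx_j)^{1/2}\le(2Kc_j+\delta)^{1/2}$. So the change is at most $-t^2\theta+20t(Kc_j+\delta)^{1/2}$. If $c_j<\alpha$, this is less than $-\delta$, contrary to (S2). ■

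From now on we use Lemma 9 with this $\alpha$, so that $J$ contains all columns. The next lemma computes the gain of a full exchange step.

**Lemma 12** *Fix $a$ and $j$. Let $y=u$, or let $y=y_j/\|y_j\|$ with $y_j\ne0$. Put*

$$p=\langle x_j,y\rangle,\qquad g=y^\top M_jy,\qquad B=M_j-A+c_jI.$$

*Suppose that $\langle y,N_j\rangle\le\sigma$ and $\|Gx_j-py\|\le\sigma$, where $\sigma\in[\delta,1]$. Then*

*i) $y^\top By\ge-O^*(\sigma)$;*

*ii) if also $y^\top By\le\sigma$ and $|y^\top M_jx_j-pg|\le\sigma$, then $g(c_j-p^2)=O^*(\sqrt\sigma)$.*

**Proof.** Write $x=x_j$ and $c=c_j$. Put $t=\alpha\varepsilon_1/(5K)$, and choose $\beta\in(0,1)$ so that $x'=\beta x+ty$ has the same norm as $x$. Then $\|x'-x\|\le2t$ and $1-\beta^2\ge t^2/c$. By Lemma 9 i), step (3) has length at most $\varepsilon_1$ for every $s\in[0,t]$.

Since $Bx=N_j+\Xi_j$, replacing $x$ by $x'$ changes $F$ by

$$2(x'^\top Bx'-x^\top Bx)\le2t^2y^\top By+O^*(\sigma). \tag{11}$$

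Together with (S2), this proves i).

The second part of (3) replaces $M_j$ by $(I-sG)M_j(I-sG)$. Let $R_1=M_j+x'x'^\top-A$. Both $\|GM_j\|_F$ and $\|GR_1\|_F$ are $O^*(1)$, so the further change of $F$ is

$$-4s\langle R_1,GM_j\rangle+O^*(s^2). \tag{12}$$

By (S1), $\langle M-A,GM_j\rangle=\sum_{l\ne j}\langle\Xi_l,Gx_l\rangle=O^*(\delta)$. Under the hypotheses of ii), the following hold up to errors of size $\sigma$:

$$Gx\approx py,\quad Gx'\approx(\beta p+t)y,\quad y^\top M_jx\approx pg,\quad y^\top M_jx'\approx(\beta p+t)g.$$

The first two errors are supported on the cluster, and $\|GM_j\|_2\le3K$. Hence

$$\begin{aligned}\langle R_1,GM_j\rangle&=x'^\top GM_jx'-x^\top GM_jx+O^*(\delta)\\&=g\big((\beta p+t)^2-p^2\big)+O^*(\sigma)=g(1-\beta^2)(c-p^2)+O^*(\sigma).\end{aligned}$$

Take $s=t\sqrt\sigma$ and add (11) and (12). By (S2),

$$-\delta\le-4t^3\sqrt\sigma\,g(c-p^2)/c+O^*(\sigma),$$

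which proves ii). ■

**Lemma 13** *Fix $a$. Let $Y=[y_1,\dots,y_r]$, and regard $C=(C_j)$ and $D=(D_j)$ as row vectors. Then $m\le\lambda+o(1)$, $\|Y-uC\|_2=o(1)$, and*

$$\sum_jw_j(c_j-w_j)(m-w_j)=o(1). \tag{13}$$

Identity (13) says that an entry of significant mass is almost alone in its column or almost alone in its row.

**Proof.** The bound on $m$ follows from Lemma 9 ii) and iv).

*Step 1: exchanging pieces.* Call $j$ *reliable* if $\omega_j>0$ and $\ell_j\le\delta^{1/8}\omega_j$. The sum of $\omega_j$ over the other columns is $o(1)$.

For reliable $j$, use the notation of Lemma 12 with $y=y_j/\|y_j\|$. We have $\langle y,N_j\rangle=0$. By Lemma 9 ii), both $\|Gx_j-py\|$ and $|p-\sqrt{\omega_j}|$ are $O^*(\sqrt\delta)$. Put $\chi=y^\top M_j(x_j-y_j)\ge0$. Since $y_j^\top Ay_j\ge\lambda D_j^2$, Lemma 9 iii) gives

$$\omega_j\,y^\top By+\sqrt{\omega_j}\,\chi\le y_j^\top Mx_j-\lambda D_j^2\le\delta^{1/8}\omega_j.$$

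Hence $y^\top By\le\delta^{1/8}$, and Lemma 12 i) yields $\chi=O^*(\delta^{1/8})$. Moreover, $y^\top M_jx_j-pg=\chi+(\sqrt{\omega_j}-p)g$ and $g\le3K$. So Lemma 12 ii) applies and gives $g(c_j-\omega_j)=o(1)$.

Multiply this by $\omega_j$ and sum over the reliable columns, using $\sum_j\omega_j=O^*(1)$. For the other columns use $y_j^\top M_jy_j\le3K\omega_j$. We obtain

$$\sum_j(c_j-\omega_j)\sum_{l\ne j}\langle y_j,y_l\rangle^2\le\sum_j(c_j-\omega_j)\,y_j^\top M_jy_j=o(1). \tag{14}$$

*Step 2: the pieces are nearly multiples of $u$.* Let $L=\{j:C_j<\delta^{1/8}\}$. For $j\in L$ we have $\omega_j\le\delta^{1/4}/\alpha^2$, so $c_j-\omega_j\ge\alpha/2$. By (14),

$$\Big(\sum_{j\in L}D_j^2\Big)^2\le\sum_{j,l\in L}\langle y_j,y_l\rangle^2=o(1).$$

Let $D'$ be $D$ with its entries in $L$ set to zero, and put $V=Y-uD'$. Then $\langle N,Y\rangle=0$ and $\langle N,V\rangle\le0$. By (S1) and Lemma 9 iii),

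$$\langle MX,V\rangle\le\langle MX,Y\rangle-\langle AX+\Xi,uD'\rangle\le\lambda\sum_{j\in L}D_j^2+o(1)=o(1).$$

On the other hand, let $S=X^\top X\ge0$. Substituting $X=V+uD'+(X-Y)$ into $MX=XS$ gives

$$\langle MX,V\rangle=\|VX^\top\|_F^2+D'S(D-D')^\top+\langle(X-Y)S,Y\rangle-(C-D)SD'^\top.$$

The two middle terms are nonnegative. The columns of $S$ have norm $O^*(1)$ by (6), and $\sum_{j\notin L}D_j\le m\delta^{-1/8}$. By Lemma 9 ii), the last term is therefore $O^*(\delta^{1/4-1/8})$. Hence $\|VX^\top\|_F=o(1)$.

Put $Y_\perp=Y-uD=(I-uu^\top)V$, so that $\|Y_\perp X^\top\|_F=o(1)$. Since $0\le\langle x_l-y_l,y_j\rangle\le(C_l-D_l)C_j/\alpha$, we also have $\|X^\top Y-Y^\top Y\|_F=o(1)$. Now $Y^\top Y=D^\top D+Y_\perp^\top Y_\perp$ and $\|Y\|_F=O^*(1)$, so

$$\|Y_\perp\|_2^4\le\|Y_\perp Y^\top YY_\perp^\top\|_2\le\|Y_\perp X^\top YY_\perp^\top\|_2+o(1)=o(1).$$

With Lemma 9 ii), this gives $\|Y-uC\|_2=o(1)$ and $\|Y^\top Y-C^\top C\|_F=o(1)$. Replacing $Y^\top Y$ by $C^\top C$ on the left side of (14) yields (13). ■

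Fix $\tau=\delta^\kappa$, with $\kappa\le1/16$, so that the sum in (13) is at most $\tau^4$ for every cluster. Call column $j$ *pure for $a$* if $c_j-w_{aj}\le\tau$, that is, if $\|x_j-C_{aj}u_a\|^2\le\tau$. Call $a$ *exclusive* if its mass on the columns that are not pure for $a$ exceeds $\tau$. In that case, let $j(a)$ be the one among those columns that carries the most mass of $a$. We claim that

$$m_a\ge\lambda_a-o(1)\quad\text{if some column is pure for }a, \tag{15}$$

$$m_a-w_{a,j(a)}\le\tau^2,\quad w_{a,j(a)}\ge\tau/2,\quad c_{j(a)}=\lambda_a+o(1)\quad\text{if }a\text{ is exclusive}. \tag{16}$$

Indeed, (S1) gives

$$\lambda C_j-\delta\le u^\top Mx_j=C_j(c_j+m-w_j)+u^\top M_j(x_j-C_ju).$$

The last term is at most $3K\sqrt{c_j-w_j}$. By (6) and the Cauchy–Schwarz inequality for $M_j$, it is also $O^*(\sqrt{m-w_j})$. For a pure column, $w_j\ge\alpha/2$, and the first bound proves (15).

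For exclusive $a$, the columns that are not pure contribute at least $\tau^2(m-w_{j(a)})$ to (13). This proves the first two statements of (16). The second bound above then gives $c_{j(a)}\ge\lambda-o(1)$. Since $D_{j(a)}^2\ge\tau/3$, Lemma 9 iii) gives $c_{j(a)}\le\lambda+o(1)$.

### 3.4 Counting the Columns

Put $\eta=\alpha^3/(256K^2)$ and $\mathcal D=\{a:m_a<\lambda_a-\eta\}$. This set is nonempty by (10). For $a\notin\mathcal D$, let $J_a=\{j:w_{aj}>2c_j/3\}$. These sets are disjoint, because $\langle u_a,u_b\rangle\le\sqrt\delta$ implies

$$w_{aj}+w_{bj}\le(1+\sqrt\delta)c_j\qquad(a\ne b). \tag{17}$$

Let $\mathcal J$ be the set of columns that lie in no $J_a$.

**Lemma 14** *We have $|\mathcal J|<|\mathcal D|$.*

**Proof.** First let $a\notin\mathcal D$. By Lemma 13, $c_j-\omega_{aj}\ge\alpha/4$ for $j\notin J_a$. Hence Lemma 9 ii) and iv) give $\mu_a\triangleq\sum_{j\in J_a}w_{aj}\ge\lambda_a-6\eta/\alpha>0$. Define

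$$\tilde z_a=\mu_a^{-1/2}\sum_{j\in J_a}C_{aj}x_j\ \ge\ \mu_a^{-1/2}\sum_{j\in J_a}C_{aj}y_{aj}.$$

By Lemma 13, the right side is within $o(1)$ of $\sqrt{\mu_a}\,u_a$. So $v_a=(z_a-\tilde z_a)_+$ satisfies $\|v_a\|^2\le7\eta/\alpha$. By Lemma 2, the matrix with columns $v_a$ has squared spectral norm at most $8K\eta/\alpha$. Since $\tilde z_a\ge z_a-v_a\ge0$ and $8K\sqrt{\eta/\alpha}=\alpha/2$, every $\xi\ge0$ satisfies

$$\sum_{l\notin\mathcal J}\langle x_l,\xi\rangle^2\ge\sum_{a\notin\mathcal D}\langle\tilde z_a,\xi\rangle^2\ge\sum_{a\notin\mathcal D}\langle z_a,\xi\rangle^2-\frac\alpha2\|\xi\|^2. \tag{18}$$

Next let $a\in\mathcal D$. By (15), no column is pure for $a$. So either $m_a\le\tau$ or $a$ is exclusive. Let $H_j$ be the set of exclusive $a\in\mathcal D$ with $j(a)=j$. By (6) and (16),

$$|H_j|=O^*(1/\tau),\qquad \sum_{j:\,a\notin H_j}w_{aj}\le\tau\quad(a\in\mathcal D). \tag{19}$$

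For $j\in\mathcal J$, obtain $\xi_j$ from $x_j$ by setting to zero its entries on the clusters in $H_j$. By (2) and (19),

$$\xi_j^\top A(x_j-\xi_j)\le\sum_{a\in H_j}\xi_j^\top A_aG_ax_j=O^*(\sqrt\delta/\tau)=o(1).$$

Since $\langle\xi_j,N_j\rangle=0$, it follows that

$$\alpha\|\xi_j\|^2+\sum_{l\notin\mathcal J}\langle x_l,\xi_j\rangle^2\le\xi_j^\top Mx_j\le\sum_a\langle z_a,\xi_j\rangle^2+o(1).$$

Combining this with (18), we get

$$\frac\alpha2\|\xi_j\|^2\le\sum_{a\in\mathcal D\setminus H_j}w_{aj}+o(1). \tag{20}$$

For $a\in H_j$, Lemmas 9 and 13 give $\|G_ax_j\|^2=w_{aj}+o(1)\le\lambda_a-\eta+o(1)$, while $c_j=\lambda_a+o(1)$ by (16). Thus

$$1\le\frac{\|\xi_j\|^2}{c_j}+\sum_{a\in H_j}\frac{\|G_ax_j\|^2}{c_j}\le\frac{\|\xi_j\|^2}\alpha+(1-\eta+o(1))|H_j|.$$

Summing over $j\in\mathcal J$ and using (19) and (20), we obtain

$$(1-o(1))|\mathcal J|\le(1-\eta+o(1))|\mathcal D|.$$

As $\mathcal D\ne\emptyset$, the lemma follows. ■

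**Proof of Proposition 4.** By Lemma 10, we may assume (10). By Lemma 14, the $r-|\mathcal D|$ sets $J_b$ contain more than $r-|\mathcal D|$ columns. So one of them contains two columns $j$ and $l$, say with $c_j\le c_l$. Since $w_{bj},w_{bl}\ge2\alpha/3$, identity (13) shows that both columns are pure for $b$. By (16), $b$ is not exclusive. Also $c_j+c_l\le m_b+2\tau$, so

$$c_j\le\tfrac12+o(1). \tag{21}$$

*The path.* We merge the two columns and reuse the freed one, a device known from the study of neural network landscapes [5, 14]. First move $x_j$ and $x_l$ linearly to $C_{bj}u_b$ and $C_{bl}u_b$. Both $X$ and $M$ change by $o(1)$ in Frobenius norm. The resulting change of $F$ is

$$2\sum_{i\in\{j,l\}}\big[w_{bi}(m_b-u_b^\top Au_b)-\langle x_i,\Xi_i\rangle\big]+o(1)\le o(1).$$

By the first inequality in (5), $F\le F(X)+o(1)$ on this segment.

Next rotate the coefficients $(C_{bj},C_{bl})$ to $(\sqrt{w_{bj}+w_{bl}},0)$ within the nonnegative quadrant. This leaves the product of the factor with its transpose unchanged.

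Finally replace the zero column by $tu_{a_0}$, with $t^2$ increasing from $0$ to $\theta/2$. By (10), this changes $F$ by at most $-\theta t^2+t^4\le0$. The path ends at a value of at most $F(X)+o(1)-\theta^2/4\le F(X)-\delta$.

*Balanced factors.* It remains to show that $Z$ cannot be balanced. We first find $a\in\mathcal D$ with

$$m_a\le\tfrac12+o(1). \tag{22}$$

If some $a\in\mathcal D$ is not exclusive, then $m_a\le\tau$. If all are exclusive and some $j(a)\notin\mathcal J$, then (16) and (17) give $m_a\le1/3+o(1)$. Otherwise, by Lemma 14, two clusters of $\mathcal D$ have the same column $j(a)$. By (16) and (17), one of them satisfies (22).

We have $a\ne b$. By (A2), every column $i$ that is pure for $b$ satisfies $C_{ai}\le\|G_ax_i\|=o(1)$. There are $O^*(1)$ such columns, since each carries mass at least $\alpha/2$ of $b$. The other columns together carry mass at most $\tau$ of $b$. Hence

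$$u_a^\top Mu_b=\sum_iC_{ai}C_{bi}=o(1),\qquad u_a^\top Mx_j\le C_{bj}\,u_a^\top Mu_b+3K\sqrt\tau=o(1).$$

Now use Lemma 12 for the pair $(a,j)$ with $y=u_a$. By the last estimates, the quantities $p$, $\langle y,N_j\rangle$, $\|G_ax_j-py\|$ and $y^\top M_jx_j-pg$ are all $o(1)$. If $Z$ is balanced, then (21), (22) and $g\le m_a$ give

$$y^\top By\le g+c_j-\lambda_a\le g-\tfrac12+o(1)\le o(1).$$

Lemma 12 i) yields $g\ge1/2-o(1)$, and Lemma 12 ii) yields $g(c_j-p^2)=o(1)$. This contradicts $c_j\ge\alpha$. Thus (b) holds. ■

## 4 Synthetic Data

In this section, we verify Assumption 1 for Bernoulli factors. The noiseless data of [9] correspond to $\gamma=2$.

**Theorem 15** *For every $\gamma>0$ there is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and*

$$r\ge\varepsilon^{-5q},\qquad n\ge\varepsilon^{-5q}\,r\log r.$$

*Let $\widetilde Z\in\{0,1\}^{n\times r}$ have independent Bernoulli$(\gamma/r)$ entries, and let $Z$ be $\widetilde Z$ divided by its largest column norm. With probability at least $1-1/r$, $Z$ satisfies Assumption 1 and is balanced, with $K=1/\varepsilon$ and $\delta=\varepsilon^{2q}$. On this event, the conclusions of Theorem 5 and Corollaries 6 and 7 hold.*

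**Proof.** Let $\Omega_a$ be the support of column $a$, and put $s=\gamma n/r$. Then $\delta^2s\ge\gamma\varepsilon^{-q}\log r$. Consider the following events, for all $a$ and all $b\ne a$:

1. $(1-\delta/2)s\le|\Omega_a|\le(1+\delta/2)s$;
2. $|\Omega_a\cap\Omega_b|\le\delta s/2$;
3. at least $e^{-2\gamma}s/2$ points of $\Omega_a$ have $k_i=1$;
4. $\sum_{i\in\Omega_a}k_i\le Ks/2$ and $\sum_{i\in\Omega_a}(k_i-K)_+\le\delta s/2$.

For small $\varepsilon_0$, they imply (A1)–(A4) and balance.

The counts in 1–3 are binomial, with means $s$, $s\gamma/r\le\delta s/4$ and $s(1-\gamma/r)^{r-1}\ge e^{-2\gamma}s$. By Chernoff's bounds, each of these events fails with probability at most $2e^{-\delta^2s/12}$.

For 4, observe that for every $T\ge0$,

$$\mathbb E\exp\big(\widetilde Z_{ia}(k_i-T)_+\big)\le1+\frac\gamma r\,e^{1-T}\Big(1+\frac{\gamma(e-1)}r\Big)^{r-1}\le\exp\Big(\frac\gamma r\,e^{1+2\gamma-T}\Big).$$

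The rows are independent. By Markov's inequality with $T=0$ and $T=K$, the two inequalities in 4 fail with probabilities at most

$$\exp\big(s(e^{1+2\gamma}-K/2)\big)\quad\text{and}\quad\exp\big(s(e^{1+2\gamma-K}-\delta/2)\big).$$

Both are at most $e^{-\delta s/4}$ for small $\varepsilon_0$. A union bound over at most $r^2+4r$ events completes the proof. ■

**Remark 16** *If $r\to\infty$ and $n/(r\log r)\to\infty$, we may take $\varepsilon=\max\{1/r,\ r\log r/n\}^{1/(5q)}\to0$. The order $r\log r$ cannot be lowered. If $n\le r\log r/(2\gamma)$, then $\widetilde Z$ has a zero column with probability tending to one. Splitting any nonzero column into two parallel ones then gives further global minimizers.*

## 5 Conclusion

In this paper, we showed that under Assumption 1 every spurious local minimum of SymNMF is shallow, and that for balanced clusters it is also narrow. The bounds do not depend on $n$ or $r$, and they apply to sparse Bernoulli factors of large rank at the optimal order of sample size.

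Three limitations remain. The exponent $q$ is not optimized, so the results give no numerical guarantee at the small ranks tested in [9]. We have not decided whether large Bernoulli instances have any spurious local minima at all. Finally, our recovery guarantee uses exchange steps, and global recovery by AALM alone remains open.
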